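# Three Units versus √p Units: the Hardness of Designing Threshold Networks of Arbitrary Topology

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every task with $p$ examples can be memorized in polynomial time by a feedforward network of $2\lceil\sqrt p\,\rceil+1$ threshold units. We prove that this exponent cannot be lowered, even when three units are known to suffice. For every $\varepsilon>0$ it is NP-hard, under randomized reductions, to distinguish binary tasks performed by the OR of two threshold units from binary tasks on which no network with at most $p^{1/2-\varepsilon}$ units correctly classifies more than $(1/2+\varepsilon)p$ examples. The excluded networks may have any depth, any connections and any real weights. The approximability exponent of minimum network design is therefore exactly $1/2$, unless NP = RP.

**Keywords**: Feedforward networks, threshold units, constructive algorithms, hardness of approximation.

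## 1 Introduction

A constructive algorithm adds threshold units to a network until it performs a given task. Amaldi and Guenin [3] proposed two such algorithms, SHIFT and PTI, proved that they succeed on every binary task, and measured the networks they build. They singled out as the main issue of the subject how near to the minimum size one should, and can, come. This paper settles how near an efficient algorithm can come, when size is the number of units.

Strong negative answers are known under cryptographic or average-case assumptions [20, 13], but they concern tasks whose smallest networks have many units. Much less is known under worst-case assumptions. Training a three-unit network is NP-complete [11], and an intersection of two halfspaces is hard to learn by an intersection of any constant number of halfspaces [1]. The closest earlier result is due to Khot and Saket [21]. They showed that, with real-valued inputs, such an intersection is hard to learn even weakly by any function of a constant number of halfspaces, and hence by any network of constant size. There are analogous results for a single noisy halfspace [18, 10]. For other models, see the subpolynomial inapproximability of program size in [19] and the bounds for monotone circuits in [12]. On the algorithmic side, two halfspaces in dimension $n$ can be learned in time $2^{\tilde O(\sqrt n)}$ [2].

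We replace the constant in the theorem of Khot and Saket by the largest possible power of the number $p$ of examples, and we do so with binary inputs.

> *Unless NP = RP, no polynomial-time algorithm that is given a binary task performed by three units can always find a network, of any topology, with at most $p^{1/2-\varepsilon}$ units that correctly classifies 51% of the examples.*

Thus no efficient constructive algorithm has a worst-case guarantee substantially better than plain memorization.

The proof has two independent parts. The first produces random systems of linear equations. Either two fixed vectors between them solve every system, or each vector solves only a tiny fraction. We start from the linearization of Label Cover in [7] and a sampled product in the spirit of [9]. We then amplify with the iterated four-variable function of Ambainis [4]. Iterating a function of low degree to gain against dimension goes back to Nisan and Wigderson [26].

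The second part turns such systems into binary tasks and proves an unconditional lower bound for all threshold networks. The general plan resembles the use of lifting in [17]. The proof borrows the counting of [8], which Koiran [22] also applied to circuit lower bounds, dissociated sets as used in [28], and the augmented indexing problem [23].

Section 2 contains the definitions, the upper bound and the results we quote. Sections 3 and 4 present the two parts of the reduction. Section 5 combines them, and Section 6 discusses the scope of the result.

## 2 Preliminaries

### 2.1 Networks and tasks

A *task* is a set $T=\{(\mathbf a^k,b^k):1\le k\le p\}$ with distinct input vectors $\mathbf a^k\in\mathbb Q^n$ and targets $b^k\in\{0,1\}$. It is *binary* if all $\mathbf a^k\in\{0,1\}^n$.

A *network* is a sequence of $s$ units. The *total input* $v_g$ of unit $g$ is any real affine function of the $n$ inputs and of the outputs of units $1,\dots,g-1$. The unit is ON (output 1) if $v_g\ge0$ and OFF (output 0) otherwise. The network *performs* $T$ if its last unit outputs $b^k$ on every $\mathbf a^k$. This definition covers layered networks, trees, cascades and direct input-to-output connections.

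The following two-stage construction is standard in kind; compare [25, 27].

**Proposition 2.1** *For every task, a network with at most $2\lceil\sqrt p\,\rceil+1$ units that performs it can be built in polynomial time.*

PROOF For some $\lambda\in\{1,\dots,np^2\}$ the form $\ell(\mathbf a)=\sum_i\lambda^{i-1}a_i$ is injective on the input vectors, since each pair excludes fewer than $n$ values of $\lambda$. Sort the examples by $\ell$ and cut them into at most $R=\lceil\sqrt p\,\rceil$ consecutive groups of at most $R$ examples. For each group, one unit compares $\ell$ with its value at the start of the group. Every function of the group index is an affine function of the outputs of these units.

Add $R$ further units. The $j$-th compares $\ell$ with the position of the $j$-th change of target in the current group, where each group is regarded as preceded by the target 0. If there is no such change, it uses a position beyond all examples. The alternating sum of these $R$ outputs is the target, and one last unit computes it. □

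### 2.2 Tools

Logarithms are in base 2. We use four known facts.

**(F1)** Any $k$ affine functions on $\mathbb R^d$ take at most $(k+1)^d$ sign patterns, the signs being "$\ge0$" and "$<0$". Applied unit by unit, this shows that networks with at most $s$ units classify $p$ given vectors in at most $(p+1)^{s(n+s)}$ ways [8, 5].

**(F2)** Suppose that a class of events cuts out at most $\Pi$ subsets of any $2p$ points, and draw $p$ independent points. With probability at least $1-4\Pi e^{-\gamma^2p/8}$, the frequency of every event in the class is within $\gamma$ of its probability [5, Theorem 4.3].

**(F3)** A threshold function of $d$ binary variables can be realized with integer weights and threshold of absolute value at most $(d+1)^{(d+1)/2}$ [24].

**(F4)** A *Label Cover* instance consists of a bipartite graph with sides $U,V$, a probability distribution on its edges, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. Edges of probability zero are discarded. A labeling $\omega$ satisfies $e=(u,v)$ if $\pi_e(\omega_u)=\omega_v$. The *value* is the maximum over labelings of the probability that a random edge is satisfied. For instances of size $m$ with $|\Sigma|\le m$, it is NP-hard to distinguish value 1 from value at most $(\log m)^{-5}$ [14, Corollary 1.4].

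### 2.3 Random systems

A *random system of order $q$* is a random $q\times q$ matrix $A$ with entries in $\{0,1\}$. Its rows are $A_1,\dots,A_q$. Its *solvability* is
$$\operatorname{sol}(A)=\sup\{\Pr[A\mathbf w=0]:\ \mathbf w\in\mathbb R^q,\ w_1=1\}.$$

The system is *two-covered* if there are fixed vectors $\mathbf w^+,\mathbf w^-\in\{-1,0,1\}^q$, both with first coordinate 1, with the following property. For every outcome of $A$, both $A\mathbf w^+$ and $A\mathbf w^-$ are nonnegative, and at least one of them is zero.

## 3 From Label Cover to random systems

### 3.1 Description

Fix a constant $d$, let $D=2^d$, and take a Label Cover instance of sufficiently large size $m$. Put
$$K=\lceil\log^2m\rceil,\qquad t=\lceil\log(12m)/\log(K/4)\rceil .$$

**Tables.** A *probe* is a pair $(u,h)$ with $u\in U$ and $h:\Sigma\to\{1,\dots,K^3\}$. In a random probe, $u$ is the endpoint of a random edge and $h$ is uniform. A *table* $\tau$ is a sequence of $t$ probes $(u_l,h_l)$. Its possible *values* are the $K^{3t}=m^{3+o(1)}$ elements of $\{1,\dots,K^3\}^t$. We draw $m^5$ tables once and for all, with all probes independent.

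The *cells* are these tables and the vertices, whose values lie in $\Sigma$. Let $\Omega$ be the set of all assignments $\omega$ of a value to every cell. The *constraints* are the following functions on $\Omega$, for all edges $e=(u,v)$, labels $b$, tables $\tau$, indices $l$ and values $\gamma$:
$$\mathbf 1[\pi_e(\omega_u)=b]-\mathbf 1[\omega_v=b],\qquad \mathbf 1[(\omega_\tau)_l=\gamma]-\mathbf 1[h_l(\omega_{u_l})=\gamma].$$
A labeling that satisfies every edge extends to a point $\omega^*\in\Omega$ at which all constraints vanish.

**Monomials.** A function on $\Omega$ has *degree* at most $j$ if it is a sum of functions that each depend on at most $j$ cells. Give each cell a default value. A *monomial* is a product of indicators stating that certain distinct cells have certain non-default values.

The monomials of degree at most $j$ form a basis of the functions of degree at most $j$, and there are at most $m^{9j}$ of them. By inclusion–exclusion, an integer-valued function $F$ of degree at most $j$ has integer coefficients in this basis, of absolute value at most $2^j\max|F|$.

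**A random function.** Let
$$f(x_1,x_2,x_3,x_4)=\frac{x_1(x_2-x_4)+x_3(x_2+x_4)}2=\frac{x_2(x_3+x_1)+x_4(x_3-x_1)}2. \tag{1}$$
This polynomial maps $\{\pm1\}^4$ to $\{\pm1\}$. Let $f_0(x)=x$, and let $f_{d+1}$ be $f$ applied to four copies of $f_d$ on disjoint variables. Then $f_d$ is multilinear of degree $2^d$ in $4^d$ variables.

Independently for each $i\le4^d$, choose one of the tables $\tau_i$ uniformly, together with a uniformly random map $B_i$ from its values to $\{\pm1\}$. Set $x_i(\omega)=B_i(\omega_{\tau_i})$ and
$$X=f_d(x_1,\dots,x_{4^d}).$$
This is a random $\pm1$-valued function on $\Omega$ of degree at most $D$. We say that it has *height* $d$.

**The system.** The unknowns are $w_1$ and, for each sign $\sigma$, the values of a linear functional $W^\sigma$ on the monomials of degree at most $2D$. With $\mu$ ranging over monomials and $\varphi$ over constraints, the equations are
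$$w_1-W^+(1)-W^-(1)=0, \tag{2}$$
$$W^\sigma(\varphi\mu)=0\qquad(\deg\mu\le2D-1), \tag{3}$$
$$W^\sigma\big((1-\sigma X)\mu\big)=0\qquad(\deg\mu\le D). \tag{4}$$
Only (4) is random. All coefficients are integers of absolute value at most $R=2^{2D+1}$.

To obtain coefficients in $\{0,1\}$, introduce for each unknown $z$ new unknowns $z_i^-,z_i^+$, $1\le i\le R$, with the equations $z+z_i^-=0$ and $z_i^++z_1^-=0$. Replace each term $\alpha z$ in (2)–(4) by a sum of $|\alpha|$ of these unknowns, with superscript the sign of $\alpha$. Finally, pad with zero rows and columns to order $q=m^{20D}$. This defines $A$.

### 3.2 An example

Take $d=1$, and picture $W^+$ as an average over many assignments. Equation (4) requires $X=1$ on all of them. If the instance has small value, a random table almost always takes many values on these assignments, so $x_i$ is rarely constant.

Fixing any two variables of (1) leaves a nonconstant function. Three rare events should therefore be needed to make $X$ constant. Each increase of $d$ then roughly cubes the solvability while only squaring the order. The proof below establishes this for functionals that need not be averages.

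### 3.3 Correctness

**Theorem 3.1** *For every constant $k$ there is a $d$ such that the system $A$ can be sampled in polynomial time and has the following properties.*

*(i) If the instance has value 1, then $A$ is two-covered.*

*(ii) If it has value at most $(\log m)^{-5}$, then $\operatorname{sol}(A)\le q^{-k}$, with probability $1-o(1)$ over the tables.*

PROOF For (i), define $\mathbf w^\sigma$ by taking $w_1=1$, letting $W^\sigma$ be evaluation at $\omega^*$, and letting $W^{-\sigma}=0$. Every row evaluates to zero, except possibly the rows (4) for the sign $\sigma$. These evaluate to $(1-\sigma X(\omega^*))\mu(\omega^*)\ge0$, and they all vanish when $\sigma=X(\omega^*)$.

For (ii), call a linear functional $W$ on the functions of degree at most $j$ *admissible of degree $j$* if $W(1)\neq0$ and $W(\varphi G)=0$ for every constraint $\varphi$ and every $G$ of degree at most $j-1$. If $W$ is admissible of degree $j$, $\deg F\le j'<j$ and $W(F)\ne0$, then
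$$W_F(G)=W(FG)$$
is admissible of degree $j-j'$. We prove three claims.

**Claim 1:** *With probability $1-o(1)$ over the tables, the following holds for every admissible $W$ of degree 1. All but a fraction $1/(6m)$ of the tables $\tau$ have at least $K$ values $\beta$ with $W(\mathbf 1[\omega_\tau=\beta])\ne0$.*

Let $z_{u,a}=W(\mathbf 1[\omega_u=a])$. At each vertex these numbers sum to $W(1)\neq0$, so their support is nonempty. Give each $v\in V$ a label from its support, and each $u\in U$ a uniformly random label from its support. By the edge constraints, the edge $(u,v)$ is satisfied with probability at least $1/|\operatorname{supp}z_u|$. The value of the instance is at most $K^{-2}$, so
$$\Pr_u\big[|\operatorname{supp}z_u|<K\big]\le1/K. \tag{5}$$

Now let $z$ be any vector satisfying (5). Call a probe $(u,h)$ *thin* if fewer than $K$ of the sums $\sum_{a:h(a)=\gamma}z_{u,a}$ are nonzero. Suppose that $|\operatorname{supp}z_u|\ge K$, and expose $h$ except on $K$ labels of the support. If at least $2K$ partial sums are nonzero, at least $K$ remain so. Otherwise, except with probability $K\cdot3K/K^3$, the last $K$ labels receive distinct values $\gamma$ whose partial sums are zero. Hence a random probe is thin with probability at most $4/K$. All $t$ probes of a random table are thin with probability at most $1/(12m)$.

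For $2m^5$ given tables, the set of thin probes is determined by which of $m^{O(1)}$ linear forms in at most $m^2$ variables vanish at $z$. By (F1), applied to the forms and their negatives, there are $2^{O(m^2\log m)}$ possibilities. Apply (F2) with $\gamma=1/(12m)$. With probability $1-o(1)$, for every $z$ satisfying (5), at most a fraction $1/(6m)$ of our tables consist only of thin probes.

Finally, the table constraints give
$$\sum_{\beta:\beta_l=\gamma}W(\mathbf 1[\omega_\tau=\beta])=\sum_{a:h_l(a)=\gamma}z_{u_l,a}.$$
A table with a probe that is not thin therefore has at least $K$ values as required. ◇

From now on the tables are fixed and satisfy Claim 1. Put
$$K_0=K,\qquad K_{d+1}=K_d/2^{4^d+1},\qquad\delta_d=m^{-3^d}/6 .$$
For a set $S$ of variables, let $\partial_SX$ be the mixed partial derivative of $f_d$ in these variables, evaluated at $x_1,\dots,x_{4^d}$. For a tuple $\beta=(\beta_i)_{i\in S}$ of table values, let $E_\beta=\prod_{i\in S}\mathbf 1[\omega_{\tau_i}=\beta_i]$.

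We say that $X$, of height $d$, is *thick for $W$* if there are a nonempty set $S$ and at least $K_d$ tuples $\beta$, any two of which differ in every coordinate, such that for each of them
$$W(E_\beta\,G_\beta\,\partial_SX)\neq0\quad\text{for some }G_\beta\text{ with }|S|+\deg G_\beta\le2^d. \tag{6}$$

**Claim 2:** *If $W$ is admissible of degree $2^{d+1}$, then $X$ of height $d$ is thick for $W$ with probability at least $1-\delta_d$.*

For $d=0$ this is Claim 1, with $G_\beta=1$. Assume it for $d$. Let $W$ be admissible of degree $2^{d+2}$, and let $X=f(X_1,X_2,X_3,X_4)$ with independent $X_i$ of height $d$.

Let $i,j\in\{1,2,3,4\}$ have opposite parity. Call $X_i$ and $X_j$ *joined* if their product satisfies the definition of thickness at height $d+1$ with a set $S$ that contains variables of both. For such an $S$, (1) gives $\partial_SX=\pm\frac12\partial_S(X_iX_j)$. So $X$ is thick whenever some pair is joined. We first show:
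$$\text{for every fixed }X_j\text{ thick for }W,\qquad\Pr_{X_i}[X_i,X_j\text{ are not joined}]\le2\delta_d. \tag{7}$$

Let $S_j$ and the tuples $\beta$ witness the thickness of $X_j$. Each function $F_\beta=E_\beta G_\beta\partial_{S_j}X_j$ has degree at most $2^{d+1}$, so $W_{F_\beta}$ is admissible of degree $2^{d+1}$. By induction and Markov's inequality, with probability at least $1-2\delta_d$ the function $X_i$ is thick for at least half of these functionals. At least $K_{d+1}$ of them then use the same set $S_i$. Keep exactly $\lceil K_{d+1}\rceil$ of those.

For each kept $\beta$ in turn, choose a tuple $\alpha$ from its witness that differs in every coordinate from the tuples chosen before. This is possible because each earlier choice excludes at most $|S_i|\le2^d$ candidates, and $2^dK_{d+1}<K_d$. The tuples $(\alpha,\beta)$, with multipliers $G_\alpha G_\beta$, show that $X_i$ and $X_j$ are joined. This proves (7).

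We now bound the probability that $X$ is not thick, in three cases that cover all outcomes.

(a) *Neither $X_2$ nor $X_4$ is thick for $W$.* This has probability at most $\delta_d^2$. Fix such $X_2,X_4$. The functions $(X_2-X_4)X_2$ and $(X_2+X_4)X_2$ sum to 2, so one of them, call it $F$, has $W(F)\ne0$. Suppose it is the first. Except with probability $\delta_d$, the function $X_1$ is thick for $W_F$. For a nonempty set $S$ of variables of $X_1$ we have $\partial_SX=\frac12(X_2-X_4)\partial_SX_1$, so $X$ is then thick for $W$, with multipliers $G_\beta X_2$. If $F$ is the second function, use $X_3$ instead. This case contributes at most $\delta_d^3$.

(b) *Neither $X_1$ nor $X_3$ is thick for $W$.* The second expression in (1), with the functions $(X_3\pm X_1)X_3$, gives the same bound.

(c) *Both $X_i$ and $X_j$ are thick for $W$, for some odd $i$ and even $j$.* Let $i',j'$ be the other odd and even indices. If $X$ is not thick, none of the pairs $(i,j)$, $(i',j)$, $(i,j')$ is joined. Expose $X_j,X_i,X_{i'},X_{j'}$ in this order and apply (7) three times. Over the four choices of $(i,j)$, the contribution is at most $4(2\delta_d)^3$.

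The total is at most $34\delta_d^3\le\delta_{d+1}$. ◇

**Claim 3:** *Fix a sign $\sigma$ and an admissible $W$ of degree $2D$. The probability that $X$ is thick for $W$ and that $W$ satisfies (4) is at most $2^{4^d}(1-2^{-D})^{K_d}$.*

Fix $S$, and condition on all $\tau_i$ and on the $B_i$ with $i\notin S$. This determines $\partial_SX$, and hence whether $S$ witnesses thickness. If it does, fix the tuples $\beta$ and the multipliers $G_\beta$. By linearity, (4) implies
$$W\big((1-\sigma X)E_\beta G_\beta\big)=0\quad\text{for each }\beta .$$

Wherever $E_\beta\ne0$ we have $x_i=B_i(\beta_i)$ for $i\in S$. The left side is therefore a multilinear polynomial in the $|S|$ random signs $B_i(\beta_i)$. Its top coefficient is $-\sigma$ times the nonzero number in (6). It is thus nonzero with probability at least $2^{-|S|}\ge2^{-D}$. Different tuples involve disjoint sets of signs, so these events are independent. A union bound over $S$ gives the claim. ◇

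To conclude, let $w_1=1$. If $\mathbf w$ violates a nonrandom equation, it never solves the system. Otherwise (2) and (3) show that some $W^\sigma$ is admissible of degree $2D$. Since $K_d=\Omega(\log^2m)$, Claims 2 and 3 give $\Pr[A\mathbf w=0]\le m^{-3^d}$ for large $m$. Choose $d$ with $3^d\ge20k\,2^d$. □

### 3.4 A variant

A simpler system will serve for single units. Fix $\varepsilon\in(0,1)$ and an integer $k$, and let $r=20k$. Use one functional $W$ of degree 1, with the equations $w_1=W(1)$ and $W(\varphi)=0$ for all constraints $\varphi$. Choose $r$ of the tables independently. For each chosen table $\tau$ and each value $\beta$, impose $W(\mathbf 1[\omega_\tau=\beta])=0$ independently with probability $\varepsilon/(2r)$. Convert the coefficients as before and pad to order $q=m^{20}$.

If the instance has value 1, evaluation at $\omega^*$ solves this system with probability at least $1-\varepsilon/2$. If the value is small and Claim 1 holds, the solvability is at most
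$$\Big(\frac1{6m}+\Big(1-\frac{\varepsilon}{2r}\Big)^K\Big)^r\le q^{-k}.$$

## 4 From random systems to binary tasks

### 4.1 Description

Let $A$ be any random system of order $q\ge2$, and let $L$ be a positive integer. A *slot* is a triple $c=(j,l,\sigma)$ with *level* $1\le j\le L$, position $0\le l\le q$ and sign $\sigma=\pm1$. There are $N=2(q+1)L$ slots. An input vector consists of the $q^2$ entries of $A$ and one block $\mathbf a_c\in\{0,1\}^q$ for each slot, so $n=q^2+qN$.

A random example is generated from two independent objects.

- The *noise* $\nu=(r,\xi)$ consists of independent uniform shifts $r_j\in\{0,\dots,q\}$, one per level, and independent uniform bits $\xi_c$, one per slot.
- The *context* $\kappa=(A,J,y)$ consists of an outcome of $A$, a uniform level $J$ and a uniform $y\in\{\pm1\}^L$, all independent.

The *role* of the slot $c=(j,l,\sigma)$ is $l+r_j\bmod(q+1)$. With $\mathbf e_1$ the first unit vector, set
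$$\mathbf a_c=\begin{cases}\xi_cA_i&\text{if the role of }c\text{ is }i\ge1,\\ \mathbf e_1&\text{if the role is }0,\ j\ge J\text{ and }\sigma=y_j,\\ 0&\text{otherwise.}\end{cases}$$
The target is 1 if $y_J=+1$ and 0 otherwise. We call the blocks of the second kind the *signal*.

To a vector $\mathbf w\in\{-1,0,1\}^q$ with $w_1=1$ we associate the unit with total input
$$\sum_{c=(j,l,\sigma)}\sigma2^{L-j}\,\mathbf w\cdot\mathbf a_c\;-\;n2^L\sum_{i=1}^qA_i\cdot\mathbf w . \tag{8}$$
This is linear in the inputs. If $A\mathbf w=0$, it equals $\sum_{j\ge J}y_j2^{L-j}$, so the unit outputs the target. If $A\mathbf w$ is nonnegative and nonzero, the second term dominates and the unit is OFF.

Consequently, *if $A$ is two-covered, the OR of the units associated with $\mathbf w^+$ and $\mathbf w^-$ classifies every example correctly.*

### 4.2 An example

Let $q=2$, and let the only nonzero row of $A$ be $(1,1)$ or $(0,1)$. Weights proportional to $(1,-1)$ cancel noise of the first kind, and weights proportional to $(1,0)$ cancel noise of the second kind. No weights that see the signal cancel both. In the first sum of (8), uncancelled noise on the first levels typically outweighs a signal that starts at level $J$.

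A general network might escape this by measuring the noise with some units and subtracting it in later ones. We cannot rule this out by showing that its internal representations are unfaithful in the sense of [3]. Some form with integer weights between 1 and $p^2$ is injective on any $p$ binary vectors, and a cascade of $O(\log(np))$ units extracts its digits. We bound instead the precision with which all the units together can read the signal.

### 4.3 Correctness

**Theorem 4.1** *There is an absolute constant $c_0$ with the following property. If $\operatorname{sol}(A)\le\delta$, where $0<\delta<1/4$, then every network with $s$ units classifies a random example correctly with probability at most*
$$\frac12+3s\delta+c_0\sqrt{\frac{sq^5}{L}}\,\log\frac{ns}{\delta}.$$

PROOF Write $\Lambda=\log(ns/\delta)$ and $Q=(n+s)^2$. Apply (F3) to every unit and replace each total input $v$ by $2v+1$. The outputs are unchanged, and now $1\le|v_g|<2^Q$ always.

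Let $\mathbf u_{g,c}\in\mathbb R^q$ be the weights from slot $c$ to unit $g$. Let $z(J,y)\in\{0,1\}^N$ indicate the slots that carry the signal; it also depends on $r$. Put
$$\psi_{g,i}=\sum_{c\text{ of role }i}\xi_c\mathbf u_{g,c},\qquad\Phi_g(z)=\sum_cz_c\,\mathbf e_1\cdot\mathbf u_{g,c}.$$
Then
$$v_g(\nu,\kappa)=\sum_{i=1}^qA_i\cdot\psi_{g,i}+\Phi_g(z(J,y))+\theta_g, \tag{9}$$
where $\theta_g$ depends only on $A$ and on the outputs of earlier units.

The *resolution* $\rho_g(\nu)$ is the largest $\rho\in\{1,2,4,\dots\}$ such that $\Pr_\kappa[|v_g(\nu,\kappa)|<\rho]\le2\delta$. It is less than $2^Q$, and by maximality
$$\Pr_\kappa\big[|v_g(\nu,\kappa)|<2\rho_g(\nu)\big]>2\delta. \tag{10}$$

A *list* specifies, for each unit $g$, a number $\rho_g\in\{1,2,\dots,2^{Q-1}\}$ that is a power of two, and $q$ contexts $\kappa^{g,1},\dots,\kappa^{g,q}$ with matrices $A^{g,1},\dots,A^{g,q}$. The list is *spanning* if, for each $g$, the rows of these $q$ matrices span a space containing $\mathbf e_1$. It *fits* $\nu$ if $|v_g(\nu,\kappa^{g,t})|<2\rho_g$ for all $g$ and $t$.

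Given a list, define for each $i\in\{1,\dots,q\}$ and each slot $c$ the vector
$$\mathbf f_{i,c}=\big(A^{g,t}_i\cdot\mathbf u_{g,c}/\rho_g\big)_{g\le s,\ t\le q}\in\mathbb R^{sq}.$$
A set $S$ of slots is *$i$-dissociated* if every nontrivial combination of the $\mathbf f_{i,c}$, $c\in S$, with coefficients in $\{-1,0,1\}$ has maximum norm at least 4. The list is *rich* if some $i$ has an $i$-dissociated set of size $h$, where
$$M=q\Big\lceil\frac1\delta\ln\frac{2sq}{\delta}\Big\rceil,\qquad h=\Big\lceil4(q+1)^2\ln\Big(\frac2\delta\,(QM^q)^s(sq+1)^{sq^2}\Big)\Big\rceil=O(sq^4\Lambda).$$
The theorem follows from four claims.

**Claim 1:** *A fixed rich list fits a random $\nu$ with probability at most $(sq+1)^{sq^2}e^{-h/(4(q+1)^2)}$.*

Take an $i$-dissociated set of size $h$. It meets at least $h/(2(q+1))$ levels. Keep one of its slots from each such level, and let $S'$ consist of the kept slots whose role is $i$. Each kept slot lies in $S'$ independently with probability $1/(q+1)$. Hence
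$$\mathbb E\,2^{-|S'|}\le e^{-h/(4(q+1)^2)} .$$

Fix $r$, and record the outputs of all $s$ units in all $sq$ contexts of the list. Once the records of the units before $g$ are given, (9) shows that the $sq$ total inputs of unit $g$ are fixed affine functions of $(\psi_{g,1},\dots,\psi_{g,q})\in\mathbb R^{q^2}$. By (F1), the whole record takes at most $(sq+1)^{sq^2}$ values as $\xi$ varies.

Now fix $\xi$ outside $S'$. Suppose that two different completions $\xi,\xi'$ have the same record and that the list fits both. Subtracting (9) in the contexts $\kappa^{g,t}$ gives
$$\Big\|\sum_{c\in S'}(\xi_c-\xi'_c)\mathbf f_{i,c}\Big\|_\infty<4,$$
a contradiction. So the list fits at most $(sq+1)^{sq^2}$ of the $2^{|S'|}$ completions. Averaging proves the claim. ◇

Call $\nu$ *good* if there is a spanning list that is not rich and has $\rho_g=\rho_g(\nu)$ for all $g$.

**Claim 2:** *The noise is good with probability at least $1-\delta$.*

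Draw $M$ independent contexts, independently of $\nu$, in $q$ batches of equal size. Fix $\nu$ and $g$, and select at most one context from each batch as follows. As long as $\mathbf e_1$ is outside the span of the rows selected so far, some $\mathbf w$ with $w_1=1$ is orthogonal to these rows. By (10) and $\operatorname{sol}(A)\le\delta$, a fresh context has both $|v_g|<2\rho_g(\nu)$ and $A\mathbf w\ne0$ with probability greater than $\delta$. Select such a context from the next batch, if there is one. This enlarges the span.

After at most $q$ selections the span contains $\mathbf e_1$. If fewer were needed, repeat one of them. The procedure fails for some $g$ with probability at most $sq(1-\delta)^{M/q}\le\delta/2$. Otherwise it yields a spanning list that has the resolutions $\rho_g(\nu)$ and fits $\nu$.

At most $(QM^q)^s$ lists can be formed from the sampled contexts. By Claim 1 and the choice of $h$, the probability that a rich one fits $\nu$ is at most $\delta/2$. ◇

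**Claim 3:** *If $\nu$ is good, then $\{0,1\}^N$ can be partitioned into at most $2^H$ classes, with $H=O(sq^5\Lambda^2)$, such that $|\Phi_g(z)-\Phi_g(z')|<\rho_g(\nu)$ for every $g$ whenever $z$ and $z'$ are in the same class.*

Take a list showing that $\nu$ is good. For each $i$, choose a maximal $i$-dissociated set $S_i$. It has fewer than $h$ elements. By maximality, every $\mathbf f_{i,c}$ is within maximum-norm distance 4 of a $\{-1,0,1\}$-combination of the vectors indexed by $S_i$. Therefore every sum
$$\mathbf F_i(z)=\sum_cz_c\mathbf f_{i,c}$$
is within distance $4N$ of one of at most $(2N+1)^h$ points.

Divide $\mathbb R^{sq}$ into half-open cubes of side $\gamma=1/(q\cdot q!)$. The sums $\mathbf F_i(z)$ meet at most $(2N+1)^h(8N/\gamma+2)^{sq}$ cubes. Classify $z$ by the cubes containing $\mathbf F_1(z),\dots,\mathbf F_q(z)$. The logarithm of the number of classes is $O(sq^5\Lambda^2)$.

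Fix $g$. Since the list is spanning, $\mathbf e_1$ is a combination of at most $q$ linearly independent rows $A_i^{g,t}$. These are 0–1 vectors, so by Cramer's rule the coefficients have absolute value at most $q!$. The same combination of the coordinates $\mathbf F_i(z)_{g,t}$ equals $\Phi_g(z)/\rho_g$. Within a class it varies by less than $q\cdot q!\cdot\gamma=1$. ◇

**Claim 4:** *If $\nu$ is good, the network is correct with probability at most $\frac12+2s\delta+\sqrt{H/L}$ over the context.*

Fix a representative of each class. Let $Z$ be the representative of the class of $z(1,y)$, which is a function of $y$ alone. The vector $z(1,y)-z(J,y)$ depends only on $J$ and $y_1,\dots,y_{J-1}$. By Claim 3, the estimate
$$\Phi_g(Z)-\Phi_g\big(z(1,y)-z(J,y)\big)$$
differs from $\Phi_g(z(J,y))$ by less than $\rho_g(\nu)$.

Run the network with these estimates in (9). If $|v_g|\ge\rho_g(\nu)$ for all $g$ in the true run, then by induction on $g$ the two runs have the same outputs. By the definition of the resolutions, this happens with probability at least $1-2s\delta$.

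The output of the modified run depends only on $A$, $J$, $Z$ and $y_1,\dots,y_{J-1}$. Let $I_j$ be the mutual information between $y_j$ and $Z$, given $y_1,\dots,y_{j-1}$. By the chain rule, $\sum_jI_j\le H$. Given $J=j$, Pinsker's inequality shows that the modified run predicts $y_j$ with probability at most $\frac12+\sqrt{I_j}$. The average over $j$ is at most $\frac12+\sqrt{H/L}$, by concavity. ◇

Claims 2 and 4 give the theorem. □

## 5 Hardness results

Our reductions run in randomized polynomial time and err with probability $o(1)$. A randomized polynomial-time algorithm for either of the two decision problems below would therefore imply NP = RP.

### 5.1 Network size

**Theorem 5.1** *For every $\varepsilon>0$ it is NP-hard, under randomized reductions, to distinguish the following two cases for a binary task with $p$ examples.*

*(a) The task is performed by a network of three units, namely the OR of two threshold units.*

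*(b) No network with at most $p^{1/2-\varepsilon}$ units correctly classifies more than $(1/2+\varepsilon)p$ examples.*

PROOF Choose a positive integer $k$ with $k/(2k+9)\ge1/2-\varepsilon$. Apply Theorem 3.1, with exponent $k+1$, to an instance from (F4). Put
$$\delta=q^{-k-1},\qquad s=q^k,\qquad L=q^{k+6},\qquad p=q^{2k+9}.$$
Then $n=O(q^{k+8})$ and $s\ge p^{1/2-\varepsilon}$. The task consists of $p$ independent examples generated as in Section 4.1. Since $A$ always has a nonzero row, each input vector has probability at most $2^{-L}$. The $p$ input vectors are therefore distinct with probability $1-o(1)$.

If the instance has value 1, then $A$ is two-covered, and (a) holds by Section 4.1.

If the value is small, then $\operatorname{sol}(A)\le\delta$ with probability $1-o(1)$. By Theorem 4.1, every network with at most $s$ units is correct on a random example with probability at most $\frac12+O(q^{-1/2}\log q)$. By (F1), the logarithm of the number of ways in which these networks classify $2p$ vectors is at most
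$$s(n+s)\log(2p+1)=O(q^{2k+8}\log q)=o(p).$$
Now (F2), with $\gamma=\varepsilon/2$, gives (b) with probability $1-o(1)$. □

Together with Proposition 2.1, this determines the approximability exponent.

**Corollary 5.2** *For binary as well as rational inputs, the minimum number of units needed to perform a task can be approximated in polynomial time within a factor $2\lceil\sqrt p\,\rceil+1$. Unless NP = RP, it cannot be approximated within a factor $p^{1/2-\varepsilon}$ for any $\varepsilon>0$.*

The network in (a) has a single hidden layer, while (b) excludes all topologies. The lower bound therefore also holds if only single-hidden-layer networks, or only layered networks, are allowed.

### 5.2 Single units

**Theorem 5.3** *Theorem 5.1 remains true if (a) is replaced by: a single threshold unit correctly classifies at least $(1-\varepsilon)p$ examples.*

PROOF Use the system of Section 3.4 in the preceding proof. The argument for (b) is unchanged. If the instance has value 1, a fixed $\mathbf w\in\{-1,0,1\}^q$ with $w_1=1$ satisfies $A\mathbf w=0$ with probability at least $1-\varepsilon/2$. The unit (8) is correct whenever this happens. Hoeffding's inequality completes the proof. □

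### 5.3 Generalization

**Corollary 5.4** *Let $\varepsilon>0$. Unless NP = RP, no polynomial-time algorithm learns the OR of two threshold units on $\{0,1\}^n$, under every distribution, to accuracy $1/2+\varepsilon$ using networks with at most $n^{1-\varepsilon}$ units.*

PROOF In the proof of Theorem 5.1, take $k$ so large that $s\ge n^{1-\varepsilon}$. Run the learner on the examples of Section 4.1 and test its network on fresh ones. If the instance has value 1, the learner reaches accuracy $1/2+\varepsilon$ with high probability. If the value is small, every network of the permitted size has accuracy at most $1/2+o(1)$. The test distinguishes the two cases. □

By exchanging the two targets, the same results hold for the intersection of two halfspaces.

## 6 Concluding remarks

Amaldi and Guenin distinguish two obstacles for constructive algorithms: the difficulty of training one unit, and the shortsightedness of adding units one at a time. On the tasks of Theorem 5.1(a), the first obstacle accounts for almost the whole gap. The target is the majority of two units and a constant. Under any weighting of the examples, some single unit therefore has accuracy at least $2/3$. With an optimal trainer for weighted examples, boosting [15, 16] would build one hidden layer of $O(\log p)$ units. Without such a trainer, even $p^{1/2-\varepsilon}$ units are out of reach in the worst case.

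Our results count units, not weights or bits. The hard tasks can be performed with at most $n$ units, by using one unit per slot to recognize the signal and one output unit. We therefore do not obtain hardness of learning by arbitrary polynomial-size circuits, for which NP-hardness faces known barriers [6].

Two questions remain open here. We do not know whether the reduction can be made deterministic. For binary tasks and networks restricted to one hidden layer, Proposition 2.1 does not apply, and our results place the approximability exponent only between $1/2$ and $1$.
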